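# Stable Reconstruction of $s$-Sparse Polynomials of Bounded Coordinate Degree in $d$ Variables from $O(s\ln^2 d)$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** For sparse Chebyshev or Legendre polynomials in $d$ variables with arbitrary support, the standard recovery guarantees require exponentially many samples in $d$. We show that a polylogarithmic dependence suffices when the degree in each variable is at most a fixed $N$ and each sample has absolute error at most $\varepsilon$. First, $O(s\ln^2(2d))$ points of $[-1,1]^d$ determine every $s$-sparse polynomial with coefficient error at most $s^{A}\varepsilon$. The exponent $A$ and the implied constants depend only on $N$. Second, if the nonzero coefficients have modulus at least $s^A\varepsilon$, then $O(s\ln(2d))$ random points identify any fixed support with high probability. This order is optimal, even for adaptive methods, once $d$ exceeds a constant multiple of $\ln^2 s$. Both results use exhaustive decoding. Under a similar condition on the coefficients, $sd$ samples up to logarithmic factors allow decoding of a fixed polynomial in polynomial time. Finally, for the Chebyshev system the degree restriction is necessary: if $A$ is to be independent of $N$, more than $s^{1.29}$ points can be needed to reconstruct all $s$-sparse polynomials, already for $d=O(\ln s)$.

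**Keywords:** sparse polynomial; tensor product orthonormal system; recovery guarantee; support recovery; curse of dimensionality

**MSC:** 41A10; 41A05; 41A63

## 1. Introduction

Functions of many parameters are often approximated by a few terms of an orthogonal expansion, and each evaluation may be costly. A basic question is how many noisy values are needed to find those terms. Let $\phi_0=1,\phi_1,\dots,\phi_N$ be univariate orthonormal polynomials, and consider

$$g(x)=\sum_{k\in\Lambda}c_k\phi_k(x),\qquad \phi_k(x)=\prod_{i=1}^d\phi_{k_i}(x_i),\qquad \Lambda=\{0,\dots,N\}^d .$$

There are $n=(N+1)^d$ basis functions. We call $g$ *$s$-sparse* if its support $\operatorname{supp}g=\{k:c_k\ne0\}$ has at most $s$ elements. The support is arbitrary, and the total degree may be as large as $Nd$.

The data are $y_r=g(x^r)+e_r$, $r=1,\dots,m$, where $|e_r|\le\varepsilon$ and $\varepsilon>0$. The reconstruction model is

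$$\text{find an $s$-sparse }\tilde g\quad\text{s.t.}\quad \max_r|\tilde g(x^r)-y_r|\le\varepsilon. \tag{1}$$

We ask how small $m$ can be if the coefficient error is to be at most $\varepsilon$ times a factor that is polynomial in $s$ and independent of $d$.

### 1.1. Compressed Sensing and the Uniform Bound

Let $K$ be a uniform bound for the basis functions. Extending the work of Kunis and Rauhut [1], Huang, Feng and Wang [2] gave a guarantee of order $K^2s^2\ln n$ for orthogonal matching pursuit. It covers support recovery from noisy data when the nonzero coefficients are large enough. They treated one variable and named the multivariate problem as an extension. For $\ell_1$-minimization, order $K^2s\ln^2(K^2s)\ln n$ is sufficient [3,4].

In $d$ variables, $K^2=2^d$ for the Chebyshev system, and the usual bound for the preconditioned Legendre system [5] is $3^d$. Other sampling measures have been studied [6,7], but the resulting bounds for the full index set $\Lambda$ remain exponential. The fast methods of [8,9] are also analyzed through the uniform bound. For supports that are lower sets, the exponential factor can be removed: order $s^{\ln3/\ln2}$ (Chebyshev) or $s^2$ (Legendre) suffices, up to factors logarithmic in $s$ and in the size of the search space [3,10].

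### 1.2. Exact Interpolation and the Rate $s\ln(n/s)$

With exact data the dimension is much less important. Ben-Or and Tiwari [11] interpolate $s$ monomials from $2s$ values, and Hubert and Singer [12] give an algebraic method for multivariate Chebyshev polynomials. These results concern exact arithmetic.

In stable recovery, the usual target is $m\asymp s\ln(n/s)$, which here is of order $sd$ when $d\gg\ln s$. This many samples are necessary for the restricted isometry property and for error bounds in terms of the best $s$-term $\ell_1$-error [13,14]. Our noise model is different, and the optimal sample size turns out to be far smaller.

### 1.3. Contributions

For a noise amplification factor $\Gamma$, put

$$\ell=\ln\Big(e+\frac{d}{\ln\Gamma}\Big). \tag{2}$$

Consider the Chebyshev or Legendre system with $N$ fixed, and let $\Gamma\ge s^A$ for a suitable $A=A(N)$. Then $\ell=O(\ln(2d))$.

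First, $O(s\ell^2)$ points give $\|\mathbf c\|_2\le\Gamma\max_r|g(x^r)|$ for all $s$-sparse $g$ simultaneously (Theorem 1). The factor $K^2\ln n$ in the guarantees above is thus replaced by $(\ln\ln n)^2$, at the price of polynomial noise amplification. There can be far fewer samples than variables.

Second, if the nonzero coefficients have modulus at least $\Gamma\varepsilon$, then $O(s\ell)$ random points identify any fixed support (Theorem 2). For $d\ge200\ln\Gamma$, every method needs at least $s\ell/8$ samples (Theorem 3). This determines the sample complexity of the multivariate form of the support recovery problem in [2], in this range and up to a constant depending on $N$.

Third, for the Chebyshev system the exponent $A$ in Theorem 1 must tend to infinity with $N$. This remains true if $s^{\gamma}$ points are allowed, for any $\gamma<\log_46=1.292\ldots$ (Theorem 4).

The proofs exploit the growth of the basis near a corner of the cube, which is also what makes $K$ large. A term involving $w$ variables takes about $w\ln d$ bits to specify. Near the corner it exceeds its coefficient by a factor exponential in $w$, so one sample can carry order $w$ bits about it. There are two obstacles: terms can cancel, and terms with tiny coefficients but very many variables can imitate other terms.

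We control cancellation by partial sums over $O(\ln s)$ coordinates. This idea comes from population recovery, in particular Wigderson and Yehudayoff [15]; see also [16]. The analytic step in Lemma 2 follows the subarc method of Borwein and Erdélyi [17], which was used for population recovery in [18]. Lemma 3 is a small-value estimate in the spirit of Carbery and Wright [19], with the total degree replaced by the coordinate degree and a loss depending on the sparsity. Imitation is excluded by a growth argument similar to Borel's lemma [20].

Section 2 collects the preliminaries, Section 3 proves the recovery guarantees, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Admissible Polynomial Systems

**Definition 1.** Let $\phi_0=1,\phi_1,\dots,\phi_N$, with $N\ge1$ and $\deg\phi_j=j$, be orthonormal for a probability measure on an interval $\Omega$. The system is *admissible* if at some point of $\Omega$ we have $\phi_j>1$ and $\phi_j'>0$ for all $1\le j\le N$.

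The Chebyshev and Legendre systems are admissible at the point $1$, where their values are $\sqrt2$ and $\sqrt{2j+1}$. The Hermite and Laguerre systems, with positive leading coefficients, are admissible at any sufficiently large point.

The inequalities persist on a compact subinterval of $\Omega$. In Sections 2 and 3 we make an affine change of variable so that this subinterval is $[0,1]$. There are then $\kappa\in(0,1]$ and $M\ge1$ such that

$$e^{\kappa}\le\phi_j\le M,\qquad \kappa\le\phi_j'/\phi_j\le M\qquad\text{on }[0,1],\quad 1\le j\le N, \tag{3}$$

and, by equivalence of norms,

$$\max_j|f_j|\le M\max_{[0,1]}|f|\qquad\text{for all }f=\sum_{j=0}^Nf_j\phi_j. \tag{4}$$

All constants in these two sections depend only on the univariate system, including $N$. We assume $s\ge2$ and write $L=\ln(2s)>1$.

### 2.2. Order and Height

**Definition 2.** The *order* $|k|$ of a multi-index is its number of nonzero entries. For $t\in[0,1]$, the *heights* of a term of $g$ and of a nonzero polynomial $g$ are

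$$h_k(t)=\ln\big(|c_k|\phi_k(t,\dots,t)\big),\qquad h_g(t)=\max_{k\in\operatorname{supp}g}h_k(t).$$

By (3),

$$h_k(0)\ge\ln|c_k|+\kappa|k|,\qquad \kappa|k|\le h_k'(t)\le M|k|, \tag{5}$$

and

$$e^{h_k(t)}\le|c_k\phi_k(x)|\le e^{h_k(t+\delta)}\qquad\text{for }x\in[t,t+\delta]^d\subset[0,1]^d. \tag{6}$$

### 2.3. Diagonal Sampling

A dyadic interval is an interval $[i2^{-v},(i+1)2^{-v}]\subset[0,1]$ with integers $i,v\ge0$. We write it as $Q=[t_Q,t_Q+\delta_Q]$. Fewer than $2/\delta$ dyadic intervals have length at least $\delta$, and $\sum_Q\delta_Q^2=2$.

**Definition 3.** Let $\mathcal Q$ be a finite family of dyadic intervals with positive integers $m_Q$. A *diagonal sample* is $X=\bigcup_{Q\in\mathcal Q}X_Q$, where $X_Q$ consists of $m_Q$ points uniformly distributed in the cube $Q^d$, and all points are independent.

### 2.4. Two Classical Inequalities

The first is a case of Chebyshev's extremal inequality [21], since $T_v(3)\le6^v$. The second follows from Jensen's formula.

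**Proposition 1.** *A real polynomial $F$ of degree at most $D$ satisfies $|F(0)|\le6^D\max_{[1/2,1]}|F|$.*

**Proposition 2.** *Every polynomial $F$ satisfies $\ln|F(0)|\le\frac1{2\pi}\int_{-\pi}^{\pi}\ln|F(e^{i\theta})|\,d\theta$.*

## 3. The Recovery Guarantees and the Reconstruction Error

We first bound the cancellation among $s$ terms and deduce that a polynomial of sufficient height is rarely small on a diagonal cube. We then find a suitable cube for each sparse polynomial and derive the guarantees.

### 3.1. The Estimation of Partial Sums

Let $1_R$ denote the indicator vector of a set $R$.

**Lemma 1.** *Let $0<\beta\le1$, and let $P$ be a real multilinear polynomial in $r$ variables with at most $s$ monomials. If $P(0)=1$ and $|P(1_R)|\le e^{-\beta|R|}$ for all $R\subset\{1,\dots,r\}$, then $r\le42L/\beta$.*

**Proof.** Let $T$ be a uniformly random subset of the variables, and put $D=\log_2(4s)$. With probability at least $1/2$ we have $|T|\ge r/2$. The probability that $T$ contains all variables of some monomial of degree at least $D$ is at most $s2^{-D}=1/4$. We can therefore fix $T$ such that $|T|\ge r/2$ and $F(u)=P(u1_T)$ has degree at most $D$.

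For $u\in[0,1]$, multilinearity gives $F(u)=\mathbb EP(1_R)$, where $R$ contains each element of $T$ independently with probability $u$. Since $1-e^{-\beta}\ge\beta/2$, for $u\in[1/2,1]$ we get

$$|F(u)|\le\big(1-u(1-e^{-\beta})\big)^{|T|}\le e^{-\beta r/8}.$$

Proposition 1 gives $1\le6^De^{-\beta r/8}$. Hence $r\le8D\ln 6/\beta\le42L/\beta$. $\square$

Write $a\preceq k$ if $a_i\in\{0,k_i\}$ for all $i$. For $S\subset\Lambda$, $b\in\mathbb R^S$ and $a\in\Lambda$, define

$$b[a]=\sum_{k\in S,\ k\succeq a}b_k .$$

**Lemma 2.** *Let $W\ge L$, and let $S$ be a nonempty set of at most $s$ multi-indices of order at most $W$. There is a set $\mathcal A$ of at most $s$ multi-indices, each of order at most $42L$, such that*

$$\max_{a\in\mathcal A}|b[a]|\ge e^{-50\sqrt{WL}}\,\|b\|_\infty\qquad\text{for all }b\in\mathbb R^S .$$

**Proof.** Fix $b$ and $k\in S$ with $|b_k|=\|b\|_\infty=1$. Put $\beta=\sqrt{L/W}\le1$, so that $L/\beta=\beta W=\sqrt{WL}\ge L$. For $0<\gamma\le1$, let

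$$\Psi(\gamma)=\max_{a\in\Lambda}e^{-\gamma|a|}|b[a]|.$$

*Step 1: a lower bound for $\Psi(\beta)$.* Consider

$$F(z)=\sum_{l\in S,\ l\succeq k}b_lz^{|l|-|k|}=\sum_{a\succeq k}(z-1)^{|a|-|k|}\,b[a],$$

where the second equality is the binomial theorem. We have $|F(0)|=1$ and $|F|\le s$ on the unit circle. By Proposition 2,

$$0\le\frac\beta\pi\ln\max_{|\theta|\le\beta}|F(e^{i\theta})|+L .$$

Thus $|F(z)|\ge e^{-\pi L/\beta}$ for some $z$ with $|z-1|\le\beta$.

If $b[a]\ne0$, then $a\preceq l$ for some $l\in S$. In that case $|a|\le W$ and $|b[a]|\le e^{\beta W}\Psi(\beta)$. Consequently,

$$e^{-\pi L/\beta}\le e^{\beta W}\Psi(\beta)\sum_{l\in S}\ \sum_{k\preceq a\preceq l}\beta^{|a|-|k|}\le s\,e^{2\beta W}\Psi(\beta),$$

and so $\Psi(\beta)\ge e^{-7\sqrt{WL}}$. In particular, $\Psi(\gamma)>0$ for all $\gamma$.

*Step 2: maximizers have small order.* Let $a$ attain $\Psi(\gamma)$, and let $U=\{i:a_i\ne0\}$. Define a multilinear polynomial in the variables $(y_i)_{i\in U}$ by

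$$P(y)=\frac1{b[a]}\sum_{l\in S}b_l\prod_{i\in U,\ l_i\ne a_i}y_i .$$

For $R\subset U$, let $a^R$ be obtained from $a$ by setting the entries in $R$ to zero. Then $P(1_R)=b[a^R]/b[a]$. Hence $P(0)=1$, and maximality gives $|P(1_R)|\le e^{-\gamma|R|}$. By Lemma 1, $|a|\le42L/\gamma$.

Taking $\gamma=\beta$ gives $\Psi(1)\ge e^{-42L/\beta}\Psi(\beta)\ge e^{-49\sqrt{WL}}$. Taking $\gamma=1$ then shows, by homogeneity, that

$$\max_{|a|\le42L}|b[a]|\ge e^{-49\sqrt{WL}}\|b\|_\infty\qquad\text{for all }b\in\mathbb R^S. \tag{7}$$

*Step 3: selection.* By (7), the functionals $b\mapsto b[a]$ with $|a|\le42L$ span the dual of $\mathbb R^S$. Choose $|S|$ of them with the largest absolute determinant, and let $\mathcal A$ consist of their indices. By Cramer's rule, each of the others is a combination of the chosen ones with coefficients in $[-1,1]$. Restricting the maximum in (7) to $\mathcal A$ therefore loses at most a factor $s\le e^{\sqrt{WL}}$. $\square$

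### 3.2. The Estimation of Small Values on a Diagonal Cube

Let $C_1\ge2$ be a constant, to be fixed in the next lemma. We call a nonzero $s$-sparse polynomial $g$ *visible on $Q$* if

$$h_g(t_Q)\ge C_1L/\delta_Q\qquad\text{and}\qquad h_g(t_Q)\ge\delta_Q|k|\quad\text{for all }k\in\operatorname{supp}g. \tag{8}$$

**Lemma 3.** *If $C_1$ is large enough, $g$ is visible on $Q$, and $x$ is uniform in $Q^d$, then*

$$\operatorname{Prob}\big(|g(x)|\le3\big)\le e^{-h_g(t_Q)/(4N)} .$$

**Proof.** Write $h=h_g(t_Q)$, $\delta=\delta_Q$ and $q=1/(2N)$.

First let $f=\sum_{j\le N}f_j\phi_j$ be a nonzero univariate polynomial with complex roots $z_i$. For $u,v\in[0,1]$ with $f(u)\neq0$, we have $|f(v)|\le|f(u)|\prod_i(1+|u-z_i|^{-1})$. The arithmetic–geometric mean inequality gives

$$\Big(\frac{\max_{[0,1]}|f|}{|f(u)|}\Big)^q\le\prod_i\big(1+|u-z_i|^{-1/2}\big)^{1/N}\le1+\frac1N\sum_i|u-z_i|^{-1/2}.$$

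The mean of $|u-z|^{-1/2}$ over $Q$ is at most $2\sqrt2\,\delta^{-1/2}$. By (4),

$$\mathbb E_{u\in Q}|f(u)|^{-q}\le4M\delta^{-1/2}|f_j|^{-q}\qquad\text{whenever }f_j\ne0. \tag{9}$$

Now apply Lemma 2 to $S=\operatorname{supp}g$ and $W=h/\delta$, as (8) permits. For $a\in\mathcal A$, let

$$g_a(x)=\sum_{k\succeq a}c_k\prod_{i:\,a_i=0}\phi_{k_i}(x_i).$$

With $b_k=c_k\phi_k(x)$ we have $b[a]=\phi_a(x)g_a(x)$. By (3) and (6), every $x\in Q^d$ satisfies

$$\max_{a\in\mathcal A}|g_a(x)|\ge H:=M^{-42L}e^{h-50\sqrt{WL}} .$$

The polynomial $g_a$ is obtained from $g$ by extracting the coefficient of $\phi_{a_i}(x_i)$ successively for each $i$ with $a_i\ne0$. Fix the other variables, with $g_a\neq0$, and apply (9) at each extraction. Since $g\ne0$ almost everywhere, this gives

$$\mathbb E\,|g_a/g|^q\le(4M\delta^{-1/2})^{42L}.$$

If $|g(x)|\le3$, then $|g_a(x)/g(x)|\ge H/3$ for some $a\in\mathcal A$. Markov's inequality and a union bound yield

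$$\operatorname{Prob}(|g|\le3)\le s\,(3/H)^q(4M\delta^{-1/2})^{42L}\le\exp\big(-qh+C\sqrt{WL}+CL/\delta\big),$$

where $C$ does not depend on $C_1$. By (8), $\sqrt{WL}\le h/\sqrt{C_1}$ and $L/\delta\le h/C_1$. For large $C_1$, the exponent is at most $-qh/2$. $\square$

The next lemma makes this estimate uniform. The function $\lambda$ plays the role of a description length for supports.

**Lemma 4.** *There is a constant $C_2$ with the following property. Let $p\ge1$, and let $\lambda$ be a function on the subsets of $\Lambda$ of size at most $s$ with $\sum_Se^{-\lambda(S)}\le1$. Take a diagonal sample with all $m_Q\ge C_2ps$. With probability at least $1-e^{-ps}$, we have $\max_{X_Q}|g|>2$ for every $Q\in\mathcal Q$ and every $g$ that is visible on $Q$ and satisfies*

$$m_Q\,h_g(t_Q)\ge C_2\,\lambda(\operatorname{supp}g). \tag{10}$$

**Proof.** Consider such a pair $Q=[t,t+\delta]$ and $g$. Put $S=\operatorname{supp}g$, $h=h_g(t)$ and $\nu=\lfloor h\rfloor$. Then $\nu\ge h/2\ge L/\delta$.

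Round each nonzero $c_k$ away from zero to a multiple of $1/\big(s\phi_k(t+\delta,\dots,t+\delta)\big)$. The resulting polynomial $g^\circ$ has support $S$ and height at least $h$ at $t$, so it is visible on $Q$. Moreover, $|g-g^\circ|\le1$ on $Q^d$. Thus $\max_{X_Q}|g|\le2$ implies $\max_{X_Q}|g^\circ|\le3$.

By (5) and (8), $h_k(t+\delta)\le(1+M)h\le2(1+M)\nu$. For a given triple $(Q,S,\nu)$, the number of possible $g^\circ$ is therefore at most

$$\big(2se^{2(1+M)\nu}+2\big)^s\le e^{(2M+4)s\nu}.$$

By Lemma 3, the probability that one of them is bounded by $3$ on $X_Q$ is at most

$$\exp\Big((2M+4)s\nu-\frac{m_Q\nu}{4N}\Big)\le e^{-\lambda(S)-3ps\nu}.$$

The last inequality holds for large $C_2$, because $m_Q\ge C_2ps$ and $m_Q\nu\ge C_2\lambda(S)/2$.

For each $\nu$, only intervals of length at least $1/\nu$ occur, and there are fewer than $2\nu$ of them. The total failure probability is at most $\sum_{\nu\ge1}2\nu e^{-3ps\nu}\le e^{-ps}$. $\square$

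### 3.3. The Choice of the Cube

Put $c_0=(2+4/\kappa)^{-1}$.

**Lemma 5.** *Let $g$ be $s$-sparse with $h_g(0)\ge W\ge\ln s$, and let $J\ge0$ be an integer with $2^JW\ge d$. Let $\delta_0,\dots,\delta_J$ be integer powers of $2$ with $\sum_j\delta_j\le c_0$. Then there are an index $j$ and a dyadic interval $Q$ of length $\delta_j$ with the following property. If $g_{\rm lo}$ is the sum of the terms of $g$ of order at most $2^jW$, then*

$$h_{g_{\rm lo}}(t_Q)\ge\delta_j2^jW\qquad\text{and}\qquad|g-g_{\rm lo}|\le1\ \text{ on }Q^d .$$

**Proof.** Put $\tau_0=0$. For $1\le j\le J+1$, let $\tau_j$ be the least $t\in[0,1]$ at which some term of order greater than $2^{j-1}W$ has $h_k(t)\ge-\ln s$. Put $\tau_j=1$ if there is no such $t$. Then $0=\tau_0\le\dots\le\tau_{J+1}=1$, so some $j$ satisfies

$$\tau_{j+1}-\tau_j\ge\delta_j/c_0=(2+4/\kappa)\delta_j .$$

Choose a dyadic interval $Q\subset[\tau_{j+1}-2\delta_j,\tau_{j+1}]$ of length $\delta_j$.

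Since $\tau_{j+1}>0$, continuity shows that every term of order greater than $2^jW$ has height at most $-\ln s$ on $[0,\tau_{j+1}]$. By (6), these terms sum to at most $1$ in absolute value on $Q^d$. It also follows that every term with $h_k(t_Q)>-\ln s$ belongs to $g_{\rm lo}$. Hence $h:=h_{g_{\rm lo}}(t_Q)\ge W$, which settles the case $j=0$.

If $j\ge1$, then $\tau_j<1$, so some term has $|k|>2^{j-1}W$ and $h_k(\tau_j)\ge-\ln s$. Since $t_Q-\tau_j\ge4\delta_j/\kappa$, (5) gives $h_k(t_Q)\ge2\delta_j2^jW-\ln s$. This term belongs to $g_{\rm lo}$. Therefore $2h\ge h+\ln s\ge2\delta_j2^jW$. $\square$

### 3.4. The Recovery Guarantee for All Sparse Polynomials

Put $c_1=c_0/20$. Given $\Gamma$, define

$$W_0=\tfrac12\ln\Gamma,\qquad J=\big\lceil\log_2(2+d/W_0)\big\rceil,\qquad\mathcal Q=\{Q\text{ dyadic}:\delta_Q\ge c_1/J\}.$$

Then $2\le J\le4\ell$, $2^JW_0\ge d$ and $|\mathcal Q|\le2J/c_1$. Fix $A$ so large that $\Gamma\ge s^A$ implies

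$$c_1^2W_0\ge C_1\ln(4s). \tag{11}$$

For a fixed $S_0\subset\Lambda$ with $|S_0|\le s$, define

$$\lambda(S)=J\sum_{k\in S\setminus S_0}|k|+4NsW_0. \tag{12}$$

Since $\sum_{k\in\Lambda}e^{-J|k|}=(1+Ne^{-J})^d\le e^{NW_0}$, we have

$$\sum_{|S|\le2s}e^{-\lambda(S)}\le2^se^{-4NsW_0}\sum_{i=0}^{2s}\frac{e^{iNW_0}}{i!}\le2^se^{1-2NsW_0}\le1 .$$

Thus $\lambda$ can be used in Lemma 4 with sparsity $s$ or $2s$.

**Theorem 1.** *For every admissible system there are constants $A$ and $C$ such that the following holds. Let $d\ge1$, $s\ge2$, $p\ge1$ and $\Gamma\ge s^A$, and let $\ell$ be given by (2). There is a diagonal sample $X$ of at most $Cps\ell^2$ points such that, with probability at least $1-e^{-ps}$,*

$$\|\mathbf c\|_2\le\Gamma\max_{x\in X}|g(x)|\qquad\text{for every $s$-sparse }g=\sum_{k\in\Lambda}c_k\phi_k . \tag{13}$$

**Proof.** Take $m_Q=\lceil4NC_2psJ/c_1\rceil$ for every $Q\in\mathcal Q$. The total number of points is $O(ps\ell^2)$. Assume the event of Lemma 4 for the function (12) with $S_0=\emptyset$.

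By homogeneity, let $\|\mathbf c\|_2=\Gamma$. Then $h_g(0)\ge\ln(\Gamma/\sqrt s)\ge W_0$. For $0\le j\le J$, put

$$u_j=\frac1{s2^jW_0}\sum_{k\in\operatorname{supp}g,\ |k|\le2^jW_0}|k|,\qquad v_j=u_j+\frac1J+2^{-j/4}.$$

Summing a geometric series for each $k$ gives $\sum_ju_j\le2$, and hence $\sum_jv_j<10$. Let $\delta_j$ be the power of $2$ in $(c_1v_j,2c_1v_j]$. Then $\sum_j\delta_j\le c_0$.

Lemma 5 with $W=W_0$ supplies $j$, $Q$ and $g_{\rm lo}$, with $h:=h_{g_{\rm lo}}(t_Q)\ge\delta_j2^jW_0$. We check the conditions of Lemma 4.

- The interval $Q$ belongs to $\mathcal Q$, because $\delta_j\ge c_1/J$.
- All orders in $g_{\rm lo}$ are at most $2^jW_0\le h/\delta_j$. Also, $\delta_jh\ge\delta_j^22^jW_0\ge c_1^2W_0\ge C_1L$ by (11). So $g_{\rm lo}$ is visible on $Q$.
- Condition (10) holds, because
$$\lambda(\operatorname{supp}g_{\rm lo})=Jsu_j2^jW_0+4NsW_0\le4NsJv_j2^jW_0\le4NsJh/c_1 .$$

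Hence $|g_{\rm lo}(x)|>2$ for some $x\in X_Q$. At this point $|g(x)|>1$, which proves (13). $\square$

**Corollary 1.** *For an admissible system, there is a set of $O(s\ln^2(2d))$ points such that, for every $s$-sparse $g$ and all noise bounded by $\varepsilon$, every solution of (1) satisfies*

$$\|\mathbf c-\tilde{\mathbf c}\|_2\le2(2s)^A\varepsilon .$$

**Proof.** Apply Theorem 1 with sparsity $2s$, $p=1$ and $\Gamma=(2s)^A$ to $g-\tilde g$, which is bounded by $2\varepsilon$ on $X$. $\square$

**Remark 1.** The corollary also covers model error. If a function is uniformly within $\varepsilon$ of an $s$-sparse polynomial, then (1) approximates it from its exact samples with $L_2$-error at most $(1+2(2s)^A)\varepsilon$.

### 3.5. The Recovery Guarantee for the Exact Support

When the nonzero coefficients are bounded below, as in the noisy guarantee of [2], one factor $\ell$ can be saved for each fixed support.

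**Theorem 2.** *For every admissible system there are constants $A$ and $C$ such that the following holds. Let $d\ge1$, $s\ge2$, $p\ge1$ and $\Gamma\ge s^A$. There is a diagonal sample of at most $Cps\ell$ points such that, for each fixed $S_0\subset\Lambda$ with $|S_0|\le s$, the following statement holds with probability at least $1-e^{-ps}$.*

*Let $g$ have support $S_0$, let the noise be bounded by $\varepsilon$, and let $\tilde g$ solve (1). If all nonzero coefficients of $g$ and of $\tilde g$ have modulus at least $\Gamma\varepsilon$, then*

$$\operatorname{supp}\tilde g=S_0\qquad\text{and}\qquad\|\mathbf c-\tilde{\mathbf c}\|_\infty<\Gamma\varepsilon .$$

The condition on $\tilde g$ is part of the decoder. It can always be met, since $g$ itself meets it.

**Proof.** Take $m_Q=\lceil C_3ps(1+J\delta_Q^2)\rceil$ for $Q\in\mathcal Q$, with $C_3$ a large constant. Since $|\mathcal Q|\le2J/c_1$ and $\sum_Q\delta_Q^2\le2$, the total is $O(ps\ell)$. We use Lemmas 4 and 5 with sparsity $2s$, and assume the event of Lemma 4 for the function (12).

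The bound on the coefficient error implies that the supports agree. Suppose that this bound fails. Then $f=(g-\tilde g)/(2\varepsilon)$ is $2s$-sparse, satisfies $|f|\le1$ on $X$, and has a coefficient of modulus at least $\Gamma/2$. Every nonzero coefficient of $f$ outside $S_0$ also has modulus at least $\Gamma/2$.

Let $w$ be the largest order in $\operatorname{supp}f\setminus S_0$, with $w=0$ if this set is empty. By (5),

$$h_f(0)\ge W:=W_0+\kappa w .$$

Put $v_j=1/J+2^{-j/4}$, and let $\delta_j$ be the power of $2$ in $(c_1v_j,2c_1v_j]$. Lemma 5 supplies $j$, $Q\in\mathcal Q$ and $f_{\rm lo}$, with $h:=h_{f_{\rm lo}}(t_Q)\ge\delta_j2^jW$. As before, (11) shows that $f_{\rm lo}$ is visible on $Q$. Moreover,

$$\lambda(\operatorname{supp}f_{\rm lo})\le Jsw+4NsW_0\le5NsJW/\kappa,$$

whereas

$$m_Qh\ge C_3sJ\delta_j^32^jW\ge C_3c_1^3sJW .$$

Thus (10) holds if $C_3$ is large enough. Lemma 4 gives a point of $X_Q$ where $|f_{\rm lo}|>2$. There $|f|>1$, a contradiction. $\square$

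Model (1) involves a search over supports. At the cost of a factor $d$ and some logarithms, the search can be replaced by the dimension-incremental scheme, which goes back to Zippel [22] and was developed for product bases in [9].

**Corollary 2.** *For an admissible system there is a constant $A'$ such that the following holds. There is a nonadaptive random set of $O(sd\ln^3(2d)\ln(sd))$ points and a decoder using a number of arithmetic operations polynomial in $s$ and $d$. For each fixed $s$-sparse $g$ whose nonzero coefficients have modulus at least $s^{A'}\ln(2d)\,\varepsilon$, the decoder finds $\operatorname{supp}g$ with probability at least $9/10$.*

**Proof.** Take $X$, of size $m$, from Theorem 1 with sparsity $s'=(N+1)s$, $p=1$ and $\Gamma=(s')^A$. Let $Z$ be an independent diagonal sample with $\lceil\log_2(20sd)\rceil$ points in each cube of the same family. Sample $g$ at $(x_1,\dots,x_i,z_{i+1},\dots,z_d)$ for all $x\in X$, $z\in Z$ and $1\le i\le d$. Put $\theta=\Gamma\sqrt m\,\varepsilon$. For large $A'$, all nonzero coefficients have modulus at least $2\Gamma\theta$.

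Let $S_i$ be the set of prefixes $(k_1,\dots,k_i)$ of elements of $\operatorname{supp}g$, and write

$$g=\sum_{a\in S_i}\phi_a(x_1,\dots,x_i)\,G_a(x_{i+1},\dots,x_d).$$

Each $G_a/(2\theta)$ is $s$-sparse with coefficient norm at least $\Gamma$. By the choice of cube in the proof of Theorem 1 and by Lemma 3, there is $Q\in\mathcal Q$ such that $|G_a|>2\theta$ on at least half of $Q^d$. There are at most $sd$ prefixes. Hence, with probability at least $1-e^{-4}-1/20>9/10$, inequality (13) holds for sparsity $s'$ and $\max_Z|G_a|>2\theta$ for every prefix $a$.

Start from the empty prefix, and suppose that $S_{i-1}$ is known. For each $z\in Z$, fit the stage-$i$ data by least squares with index set $S_{i-1}\times\{0,\dots,N\}$. The error in the fitted values has Euclidean norm at most $\sqrt m\,\varepsilon$. By (13), the coefficient error is at most $\theta$. Therefore $S_i$ consists exactly of the indices whose fitted coefficient exceeds $\theta$ in modulus for some $z$. Induction gives $S_d=\operatorname{supp}g$. $\square$

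## 4. Lower Bounds for the Number of Samples

In this section the variables range over the original interval $[-1,1]$.

### 4.1. The Optimality of the Support Recovery Guarantee

**Theorem 3.** *Consider the Chebyshev or Legendre system with $N\ge1$. Let $s\ge2$, $\Gamma\ge\max(s,3)$ and $d\ge200\ln\Gamma$. Suppose that a method, possibly adaptive and randomized, takes at most $m$ samples in $[-1,1]^d$. Suppose that it finds the support with probability at least $1/2$ for every $s$-sparse polynomial whose nonzero coefficients have modulus at least $\Gamma\varepsilon$, under any noise bounded by $\varepsilon$. Then $m\ge s\ell/8$.*

**Proof.** By scaling, take $\varepsilon=1$. Let $w=\lceil\ln\Gamma\rceil$, so that $s\le\Gamma\le e^w$. Consider $g=\Gamma\sum_{k\in S}\phi_k$, where $S$ consists of $s$ indices in $\{0,1\}^d$ of order $w$. The number of such sets is at least

$$\big((d/w)^w/s\big)^s\ge\big(d/(ew)\big)^{ws}.$$

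Let the noise round every sample to a nearest integer. Since $|\phi_1|\le\sqrt3$, each answer has at most $3s\Gamma3^{w/2}\le e^{4w}$ possible values. Once its internal randomness is fixed, the method has at most $e^{4wm}$ possible outputs. Averaging its success probability over $S$ gives

$$e^{4wm}\ge\tfrac12\big(d/(ew)\big)^{ws}\ge\big(d/(2ew)\big)^{ws}.$$

With $y=d/\ln\Gamma\ge200$, we have $d/(2ew)\ge y/11\ge\sqrt{e+y}=e^{\ell/2}$. Hence $4m\ge s\ell/2$. $\square$

**Remark 2.** A stable reconstruction yields the support by thresholding. Thus Corollary 1 is optimal up to one factor $\ln d$ once $d$ exceeds a constant multiple of $\ln^2s$.

**Remark 3.** For a real system bounded by $1$, such as the Walsh system, the same count over all supports gives $m\ge(s\ln(n/s)-\ln2)/\ln(3s\Gamma)$. With $\Gamma$ polynomial in $s$ and $d\gg\ln s$, this has order $sd/\ln s$. For fixed $s$ and $N$ and large $d$, the Chebyshev and Legendre systems therefore need far fewer samples than a system with the best possible uniform bound.

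### 4.2. The Necessity of the Degree Restriction

**Theorem 4.** *Consider the Chebyshev system. For every $\gamma<\log_46$ and every $A>0$ there are integers $N$ and $B$ with the following property. Let $r\ge1$ be an integer, $s=4^r$ and $d=Br$. For every set $X\subset[-1,1]^d$ of at most $s^\gamma$ points, there is an $s$-sparse $g$ of degree at most $N$ in each variable such that $\|\mathbf c\|_2=1$ and $|g|\le s^{-A}$ on $X$.*

**Proof.** Write $x=\cos\theta$, so that $\phi_j(x)=\sqrt2\cos j\theta$ for $j\ge1$.

*Step 1: parameters.* Since $3\cdot4^{-\gamma}>1/2$, we can choose $\eta\in(0,1/4)$ with

$$\beta:=\eta^{-\eta}(1/2+3\eta)<3\cdot4^{-\gamma}.$$

The mean of $\ln|\sqrt2\cos\theta|$ is $-\frac12\ln2$. Hence, for some $\mu>0$, the mean of $|\sqrt2\cos\theta|^\mu$ is less than $2^{\mu(\eta-1/2)}$. By the Weierstrass theorem, there is a majorant

$$|\sqrt2\cos\theta|^\mu\le\sum_{v=0}^R\alpha_v\cos2v\theta\qquad\text{with }\alpha_0<2^{\mu(\eta-1/2)} .$$

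Put $D=R!$. Choose an integer $B\ge1/\eta$, and then $\delta\in(0,1/6)$, such that

$$\mu\eta B\ge4,\qquad3\cdot2^{-\eta B/4}\le4^{-A},\qquad3\cdot2^{B/2}(6\delta)^\eta\le4^{-A}.$$

Call $x=\cos\theta$ *resonant* if $|\sin D\theta|\le\delta$. Otherwise, for $1\le v\le R$ we have $|\sin v\theta|\ge\delta/D$, and so $\big|\sum_{j=1}^N\cos2vj\theta\big|\le D/\delta$. We can therefore choose $N\ge6D$ such that

$$\frac1N\sum_{j=1}^N|\phi_j(x)|^\mu\le\begin{cases}2^{\mu(\eta-1/2)},&x\text{ not resonant},\\2^{\mu(\eta+1/2)},&x\text{ resonant}.\end{cases} \tag{14}$$

*Step 2: a random space of sparse polynomials.* Let $V$ be the three-dimensional space spanned by $\cos2vD\theta-1$, $v=1,2,3$. It lies in the span of $\phi_0,\phi_{2D},\phi_{4D},\phi_{6D}$. A unit vector of $V$ is bounded by $\sqrt7<3$, and also by $18|\sin D\theta|$. Evaluation on $V$ thus has norm at most $3$ everywhere, and at most $3\cdot6\delta$ at resonant points.

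Divide the variables into $r$ blocks of size $B$. Let $U$ contain one variable from each block, chosen uniformly and independently. Put $k_i=0$ for $i\in U$, and choose the other $k_i$ independently and uniformly from $\{1,\dots,N\}$. Set

$$\mathcal V=\phi_k\cdot\bigotimes_{i\in U}V .$$

This space has dimension $3^r$, and its elements are $4^r$-sparse. Let $Z(x)$ count the resonant coordinates of $x$ in $U$. Every unit vector $g\in\mathcal V$ satisfies

$$|g(x)|\le E(x):=3^r(6\delta)^{Z(x)}|\phi_k(x)| .$$

*Step 3: each point rarely detects this space.* We claim that, for every fixed $x$,

$$\operatorname{Prob}\big(E(x)>s^{-A}\big)\le\beta^r. \tag{15}$$

Suppose first that at most $(1/2-2\eta)d$ coordinates of $x$ are resonant. For each $U$, (14) gives

$$\mathbb E|\phi_k(x)|^\mu\le2^{\mu(r/2-\eta d)}\le2^{-\mu\eta d/2}.$$

By Markov's inequality, $|\phi_k(x)|\le2^{-\eta d/4}$ except with probability at most $2^{-\mu\eta d/4}\le2^{-r}\le\beta^r$. In that case $E(x)\le(3\cdot2^{-\eta B/4})^r\le s^{-A}$.

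Otherwise, let $\rho_1,\dots,\rho_r$ be the fractions of resonant coordinates in the blocks. Their mean exceeds $1/2-2\eta$, so

$$\mathbb E\,\eta^{Z(x)}=\prod_{i=1}^r(1-\rho_i+\eta\rho_i)\le(1/2+3\eta)^r .$$

Hence $\operatorname{Prob}(Z(x)\le\eta r)\le\beta^r$. When $Z(x)>\eta r$, we have $E(x)\le\big(3\cdot2^{B/2}(6\delta)^\eta\big)^r\le s^{-A}$. This proves (15).

*Step 4: conclusion.* By (15), the expected number of points of $X$ with $E(x)>s^{-A}$ is at most $(4^\gamma\beta)^r<3^r$. Fix $U$ and $k$ for which there are fewer than $3^r=\dim\mathcal V$ such points. Some unit vector $g\in\mathcal V$ vanishes at all of them, and $|g|\le s^{-A}$ at the remaining points of $X$. $\square$

## 5. Conclusions

For Chebyshev and Legendre polynomials of fixed coordinate degree, with noise amplification a sufficiently large power of $s$, the number of samples needed for sparse reconstruction is linear in $s$ and polylogarithmic in $d$. For identifying a fixed support, the optimal order is $s\ln(e+d/\ln\Gamma)$ when $\Gamma\ge s^A$ and $d\ge200\ln\Gamma$. One further logarithmic factor gives a guarantee for all sparse polynomials at once.

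These results depend on the noise being absolute. The sampled values can be exponentially large in $d$, so they may have to be recorded with order $d$ digits. The constants obtained here are large, and no claim is made that orthogonal matching pursuit or $\ell_1$-minimization attains these rates.

We leave three questions open. Can the second logarithm in Theorem 1 be removed? Can a polynomial-time decoder work with $s\,(\ln d)^{O(1)}$ samples? Is $\log_46$ the optimal sampling exponent for Chebyshev polynomials when the amplification exponent must be independent of the degree?
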